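# Distortion Limits of Overlapping Topologies in Multi-User Distributed Computing

Claude

*Autonomous unpublished manuscript*

### Two-Sided Bounds on the Largest Quenched MP–Gap for Linear Schemes and Gaussian Demands

**Abstract.** In multi-user distributed computing, each of $N$ servers evaluates $\Gamma$ of $L$ subfunctions and sends $T$ symbols to $\Delta$ of $K$ users. For linear schemes and Gaussian linear demands, the best disjoint-support topology has a limiting distortion given by a truncated Marchenko–Pastur (MP) moment. Khalesi recently proposed designing overlapping topologies that provably improve on it. We bound from both sides the least distortion over all topologies fixed before the demands are known. Let $\rho=NT(\Gamma+\Delta)/(KL)<1$, $\varepsilon=1-\rho$ and $\Lambda=(\rho/\varepsilon)\,h_{\rm b}(\Delta/(\Gamma+\Delta))$, where $h_{\rm b}$ is the binary entropy. At every system size, every topology has distortion at least $\varepsilon e^{-2\Lambda}/120$ over $\mathbb R$ and at least $\varepsilon e^{-\Lambda-1}$ over $\mathbb C$. In the large-system limit, with $T$ fixed and $\Gamma/L$, $\Delta/K$ sufficiently small constants, some topology achieves $7\varepsilon e^{-\Lambda}$ over either field. The constant $7$ improves to $1/2+o(1)$ as $\Lambda\to\infty$. In this regime, at fixed $\Delta/\Gamma$, the optimal distortion is therefore exponentially small in $1/\varepsilon$, while the MP benchmark stays bounded away from zero. The achievability proof is nonconstructive.

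## I. Introduction

The accuracy of a distributed computation depends on how much each server computes and communicates. It also depends on the topology, that is, on which subfunctions and users are attached to which server. Tessellated distributed computing (TDC) [2] settles the lossy linear problem when any two servers have identical or disjoint user–subfunction rectangles. Its limiting distortion is a truncated first moment $\Phi_{\rm MP}$ of the Marchenko–Pastur law.

Khalesi's General Multi-User Distributed Computing (GMUDC) model [1] allows arbitrary overlaps. That work calls the improvement over $\Phi_{\rm MP}$ the *quenched MP–gap*, bounds it above by $\Phi_{\rm MP}$ itself, and lists the design of provably better topologies as a future direction. We study how large the gap can be.

*Problem P (Quenched topology design).* Choose a topology that meets the budgets. A Gaussian demand matrix is then revealed, and the linear encoders and decoders are optimized for it. Find the least expected normalized distortion $D^\star$.

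**Design law and significance.** A design has $NT(\Gamma+\Delta)$ coefficients and the demand has $KL$ entries. Their ratio is $\rho=1-\varepsilon$. For large systems with small normalized budgets, we prove

$$
\frac{\varepsilon e^{-2\Lambda}}{120}\le D^\star_{\mathbb R}\le 7\varepsilon e^{-\Lambda},
\qquad
\frac{\varepsilon e^{-\Lambda}}{e}\le D^\star_{\mathbb C}\le 7\varepsilon e^{-\Lambda}.
$$

For $\Gamma=\Delta$ and $\rho=0.95$, tessellation has distortion about $0.12$, whereas the best topology in this regime has distortion below $10^{-7}$.

**Methods and novelties.** The converse bounds the Hilbert function of the set of realizable matrices. Over $\mathbb C$, it is followed by a symmetric-subspace moment argument of the kind described by Harrow [5]. Over $\mathbb R$, we use spherical harmonics.

Achievability uses a weighted second moment. Subag [6] and Montanari and Subag [7] applied second moments to polynomial systems with independent Gaussian coefficients. Our system has only zero–one coefficients, and they are strongly dependent. The main new step shows that sparse random masks obey the Gaussian upper bound up to an arbitrarily small exponential rate. It rests on an anti-concentration inequality for sparse vectors, in the spirit of the gap-Hamming inequality of Chakrabarti and Regev [8]. The proof borrows the pinning idea of [9], McLeish's martingale argument [10], and the combination of regularity and tilting in [12].

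**Meaning of tightness.** Over $\mathbb C$, the two bounds differ by an absolute factor, which improves to $e/2+o(1)$ as $\Lambda\to\infty$. Over $\mathbb R$, the field used in [1], a factor of two remains in the exponent. We do not estimate how small the normalized budgets must be. We prove that a good topology exists, but not that a typical random topology is good.

**Comparison with previous work.** Namboodiri, Peter, Malak and Elia [3] treat exact recovery with one transmission per server. Under divisibility conditions, they show that $KL/(\Gamma+\Delta-1)$ servers suffice, and that this many are necessary over $\mathbb R$. Asymptotically, this is the point $\rho=1$. Applying their scheme to a fraction $\rho$ of the demand matrix gives distortion about $\varepsilon$. Our upper bound gains the factor $e^{-\Lambda}$, and our converse controls the distortion throughout $\rho<1$. Finding optimal factors on given supports is NP-hard in general [4], and we give no algorithm.

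*Main Contributions.*

- A finite-size lossy converse for linear schemes, with no disjointness assumption (Theorem 1).
- For large systems with small normalized budgets, demand-independent topologies whose distortion is exponentially small in $\Lambda$ (Theorem 2).
- Two-sided bounds on the largest quenched MP–gap in that regime (Corollary 1).

### A. Paper Organization

Section II gives the model. Section III contains the theorems, proof sketches and a worked example. Section IV compares them with the MP benchmark, and Section V concludes. The appendices contain the proofs.

*Notation.* Logarithms are natural, $\log_+=\max\{\log,0\}$, and $J=KL$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s_1(p)\ge s_2(p)\ge\cdots$ for the singular values of $p$. Relative entropy is $\mathrm{KL}$, its Bernoulli version is $\mathrm{kl}$, and $\mathcal W_2$ is the quadratic Wasserstein distance. For a real square matrix $q$, put $C_q=\begin{pmatrix}I&q\\q^\top&I\end{pmatrix}$.

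## II. System Model

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $r=\dim_{\mathbb R}\mathbb F$. The subfunction outputs form a centered isotropic vector $\mathbf w\in\mathbb F^L$, and the users request the coordinates of $\mathbf F\mathbf w$. The demand matrix $\mathbf F\in\mathbb F^{K\times L}$ is independent of $\mathbf w$. Its entries are independent centered Gaussians of unit variance, circularly symmetric if $\mathbb F=\mathbb C$.

A topology $(\mathsf A,\mathsf L)$ gives server $n$ a set $\mathcal S_n\subseteq[L]$ of at most $\Gamma$ subfunctions and a set $\mathcal T_n\subseteq[K]$ of at most $\Delta$ users. The normalized budgets are $\gamma=\Gamma/L$ and $\delta=\Delta/K$.

### A. Problem Formulation

A linear scheme is a pair $\mathbf D\in\mathbb F^{K\times NT}$, $\mathbf E\in\mathbb F^{NT\times L}$. The $T$ columns of $\mathbf D$ that belong to server $n$ are supported on $\mathcal T_n$, and the corresponding rows of $\mathbf E$ are supported on $\mathcal S_n$. The users obtain $\mathbf{DEw}$. Let $\mathcal M$ be the cone of all such products $\mathbf{DE}$.

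### B. Risk Criterion

By isotropy, the total mean squared error is $\|\mathbf F-\mathbf{DE}\|_F^2$. Define

$$
D^{\rm q}(\mathsf A,\mathsf L)=\frac1J\,\mathbb E\inf_{X\in\mathcal M}\|\mathbf F-X\|_F^2,
\qquad
D^\star=\min_{\mathsf A,\mathsf L}D^{\rm q}(\mathsf A,\mathsf L).
\tag{1}
$$

Enlarging supports cannot increase the distortion. Hence some minimizer is $(\Gamma,\Delta)$-regular, meaning that it meets every budget with equality.

## III. Results

### A. Setup and Assumptions

Define the decoder and encoder loads and their sum,

$$
\alpha=\frac{NT\Delta}{J},\qquad \beta=\frac{NT\Gamma}{J},\qquad \rho=\alpha+\beta .
$$

We always assume $\rho<1$, and set

$$
\varepsilon=1-\rho,\qquad
\Lambda=\frac1\varepsilon\Big(\alpha\log\frac\rho\alpha+\beta\log\frac\rho\beta\Big).
$$

For $1<\Lambda\le2$, let $\sigma=e^{1-\Lambda}$. For $\Lambda>2$, let

$$
\sigma=\min\Big\{e^{1-\Lambda},\ \frac{e^{-\Lambda s_0}}{\rho s_0(1+s_0)}\Big\},
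\qquad s_0=1-e^{2-\Lambda}.
\tag{2}
$$

Finally, define the continuous function

$$
U(\alpha,\beta)=
\begin{cases}
1-\max\{\alpha,\beta\},&\Lambda\le1,\\[2pt]
\min\big\{1-\max\{\alpha,\beta\},\ \varepsilon\log\frac1{1-\sigma}\big\},&\Lambda>1.
\end{cases}
$$

### B. Main Results

**Theorem 1 (Converse).** For all system parameters with $\rho<1$, every topology satisfies

$$
D^{\rm q}(\mathsf A,\mathsf L)\ge
\begin{cases}
\varepsilon e^{-2\Lambda}/120,&\mathbb F=\mathbb R,\\
\varepsilon e^{-\Lambda-1},&\mathbb F=\mathbb C.
\end{cases}
$$

*Remark 1.* If the coordinates of $\mathbf w$ are independent, Theorem 1 also covers nonlinear square-integrable encoders with linear decoders. Project each transmitted symbol onto the span of $w_1,\dots,w_L$. This preserves the support constraint and cannot increase the error. In particular, the bound applies to the masked random features and ridge decoders of [1] when they serve these demands.

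**Theorem 2 (Achievability).** Fix $\mathbb F$, $T$, $\eta_0>0$, and $\alpha,\beta>0$ with $\alpha+\beta<1$. There is $\gamma_0>0$ such that the following holds for all $\gamma,\delta\in(0,\gamma_0)$. Along any sequence of systems with $N\to\infty$ whose normalized budgets and loads converge to $(\gamma,\delta,\alpha,\beta)$,

$$
\limsup D^\star\le U(\alpha,\beta)+\eta_0 .
$$

Moreover, $U<7\varepsilon e^{-\Lambda}$ always, and $U\le(\frac12+o(1))\varepsilon e^{-\Lambda}$ as $\Lambda\to\infty$.

*Remark 2.* Some restriction on the budgets is necessary. If $\gamma=\delta=1$, then (1) is ordinary low-rank approximation, and the MP benchmark is optimal.

### C. Proof Sketches of Theorems 1 and 2

Heuristically, $\mathcal M$ has codimension about $\varepsilon J$, but its degree can be as large as $e^{\varepsilon\Lambda J}$. Its many sheets can act as a quantizer in the missing directions. The converse limits this effect by counting the polynomials that are linearly independent on $\mathcal M$.

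For achievability, draw the supports and coefficients at random. Then reweight the coefficients to favor products with entry variance about $\varepsilon$ instead of $1$, so that the contributions of different servers largely cancel. A second-moment computation bounds the relative entropy between a slightly noisy version of the product and a Gaussian matrix. A transport inequality turns these bounds, taken at several noise levels, into a distortion bound.

### D. Worked Example: Equal Budgets

Let $\Gamma=\Delta$, so that $e^{-\Lambda}=2^{-\rho/\varepsilon}$. The table evaluates the formulas, rounding upper bounds up and lower bounds down.

| $\rho$ | MP benchmark | Partial use of [3] | $U$ | Converse, $\mathbb C$ | Converse, $\mathbb R$ |
|---|---|---|---|---|---|
| 0.80 | 0.19 | 0.20 | $3.8\cdot10^{-2}$ | $4.5\cdot10^{-3}$ | $6.5\cdot10^{-6}$ |
| 0.90 | 0.14 | 0.10 | $1.3\cdot10^{-4}$ | $7.1\cdot10^{-5}$ | $3.1\cdot10^{-9}$ |
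| 0.95 | 0.12 | 0.05 | $5.1\cdot10^{-8}$ | $3.5\cdot10^{-8}$ | $1.5\cdot10^{-15}$ |

## IV. Comparison

Take $\mathbb F=\mathbb R$ and $\lambda'=\Delta/\Gamma\le1$. The retained fraction $T\gamma N/K$ of [1] equals $\beta$. The benchmark of [1], [2] is therefore

$$
\Phi_{\rm MP}=\int_0^{1-\beta}Q_{\mathrm{MP},\lambda'}(u)\,du ,
$$

where $Q_{\mathrm{MP},\lambda'}$ is the increasing quantile function of the MP law. Theorem 3 of [1] expresses its scheme's distortion through a Gram spectrum. We use the operational distortion (1), which is the TDC criterion recalled in Section IV of [1]. The largest quenched MP–gap is then $G^\star=\Phi_{\rm MP}-D^\star$, and the two theorems give the following.

**Corollary 1.** Under the assumptions of Theorem 2, with $\mathbb F=\mathbb R$ and $\alpha\le\beta$,

$$
\Phi_{\rm MP}-U-\eta_0\le\liminf G^\star\le\limsup G^\star\le\Phi_{\rm MP}-\frac{\varepsilon e^{-2\Lambda}}{120}.
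$$

Thus the envelope $G^\star\le\Phi_{\rm MP}$ is never attained for $\rho<1$. At fixed $\lambda'$, however, it is approached exponentially fast in $1/\varepsilon$. The benchmark itself does not vanish as $\rho\uparrow1$, because $\beta\to1/(1+\lambda')<1$.

## V. Conclusion

For Gaussian linear demands in large systems with small normalized budgets, a coefficient shortfall of $\varepsilon$ costs a distortion of only $\exp(-\Theta(1/\varepsilon))$ as $\varepsilon\to0$ at fixed $\Delta/\Gamma$. No demand-independent topology improves on this form of decay.

### Future Research Directions

- **The real exponent.** Close the gap between $\Lambda$ and $2\Lambda$.
- **Typical topologies and algorithms.** Decide whether uniformly random topologies achieve the bound, and which distortions can be reached in polynomial time.

## Appendix A. Proof of Theorem 1

Put $a=NT\Delta$ and $b=NT\Gamma$. Then $\varepsilon J=J-a-b\ge1$ and $J\ge3$. The entries of $X\in\mathcal M$ are bilinear forms in two groups of at most $a$ and $b$ variables. Hence the tensors $X^{\otimes k}$ span a space of dimension at most

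$$
H_k=\binom{a-1+k}{k}\binom{b-1+k}{k}
\le\binom{a+b-2}{a-1}\binom{a+b-2+k}{k}
\le e^{\varepsilon\Lambda J}\binom{a+b-2+k}{k}.
$$

The same space contains $X^{\otimes k}$ for every $X$ in the closure $\overline{\mathcal M}$.

Let $\nu=J-1$ over $\mathbb C$ and $\nu=J-2$ over $\mathbb R$. Set $x=e^{\Lambda+1}-1$ and $k=\lceil\nu x\rceil$. The product below has at least $\varepsilon J$ factors, each at most $1/(1+x)$, so

$$
\frac{H_k}{\binom{\nu+k}{k}}\le e^{\varepsilon\Lambda J}\prod_{j=a+b-1}^{\nu}\frac j{j+k}\le e^{-\varepsilon J}.
\tag{3}
$$

Let $Y=\mathbf F/\|\mathbf F\|_F$, and let $\theta\in[0,\pi/2]$ be its angle to $\overline{\mathcal M}$. The vector $Y$ is uniform on the sphere and independent of $\|\mathbf F\|_F$. Hence $D^{\rm q}=\mathbb E\sin^2\theta$.

**Complex case.** By unitary invariance, $Y^{\otimes k}$ is an isotropic unit vector in the symmetric tensor space, which has dimension $\binom{\nu+k}{k}$. Its projection onto the span of the $X^{\otimes k}$ has squared norm at least $\cos^{2k}\theta$. Thus (3) gives $\mathbb E\cos^{2k}\theta\le e^{-\varepsilon J}$. Since $k\le Jx$, Jensen's inequality yields

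$$
D^{\rm q}\ge1-e^{-\varepsilon/x}\ge\frac{\varepsilon}{x+\varepsilon}\ge\varepsilon e^{-\Lambda-1}.
$$

**Real case.** The space of spherical harmonics of degree $k$ has dimension at least $\binom{\nu+k}{k}$. For a unit vector $X$, let $z_X$ be the unit-norm zonal harmonic with pole $X$. It is a fixed multiple of the degree-$k$ harmonic projection of $\langle X,\cdot\rangle^k$, so it depends linearly on $X^{\otimes k}$.

If $X$ and $Y$ make an angle $\theta$, then $\langle z_X,z_Y\rangle=\varphi(\theta)$, where

$$
\varphi''+\nu\cot\theta\,\varphi'+\lambda\varphi=0,\qquad
\varphi(0)=1,\quad\varphi'(0)=0,\qquad \lambda=k(k+\nu).
$$

The vector $z_Y$ is isotropic. The same projection argument therefore gives $\mathbb E\varphi(\theta)^2\le e^{-\varepsilon J}$.

The function $y=-\varphi'/\varphi$ satisfies $y'=\lambda+y^2-\nu y\cot\theta$, and $y\sim\lambda\theta/(\nu+1)$ near zero. While $4\lambda\tan^2\theta\le\nu^2$, it stays below the increasing barrier $(2\lambda/\nu)\tan\theta$. Indeed, at a first contact we would have $y'=y^2-\lambda\le0$. Integrating, we obtain in this range

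$$
\varphi(\theta)^2\ge(\cos^2\theta)^{2\lambda/\nu}\ge\exp\big(-2\lambda\tan^2\theta/\nu\big).
$$

Now $k\le\nu e^{\Lambda+1}$, so $\lambda\le11\nu^2e^{2\Lambda}$. On the event $\tan^2\theta\le\varepsilon e^{-2\Lambda}/44$, we therefore have $\varphi(\theta)^2\ge e^{-\varepsilon J/2}$. This event has probability at most $e^{-\varepsilon J/2}\le e^{-1/2}$. Consequently

$$
D^{\rm q}\ge(1-e^{-1/2})\frac{\varepsilon e^{-2\Lambda}}{45}\ge\frac{\varepsilon e^{-2\Lambda}}{120}. \qquad\blacksquare
$$

## Appendix B. Proof of Theorem 2

### A. Elementary bounds

In a large system, a server can reproduce any $T\times\Gamma$ block, or any $\Delta\times T$ block, exactly. If $\gamma,\delta<\varepsilon$, there is room for $N$ disjoint blocks of either shape. This achieves $1-\max\{\alpha,\beta\}+o(1)$.

Concavity of $h_{\rm b}$ gives $\min\{\alpha,\beta\}\le\varepsilon\Lambda/(2\log2)$. For $\Lambda\le5/4$, it follows that $U\le\varepsilon+\min\{\alpha,\beta\}<7\varepsilon e^{-\Lambda}$. For $\Lambda\ge5/4$, we have $\sigma\le e^{-1/4}$, so $U\le2\varepsilon\sigma\le2e\,\varepsilon e^{-\Lambda}$. As $\Lambda\to\infty$, we have $\rho\to1$, and (2) gives $\sigma=(\frac12+o(1))e^{-\Lambda}$.

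It remains to achieve $\varepsilon\log\frac1{1-\sigma}$ when $\Lambda>1$. In this case $\varepsilon<1/2$. From now on, $o(\cdot)$ refers to $N\to\infty$ with all other parameters, including $\gamma$ and $\delta$, fixed. Note that

$$
L=(T/\alpha+o(1))\,\delta N,\qquad K=(T/\beta+o(1))\,\gamma N.
\tag{4}
$$

### B. The random design

Put $R=rT$ and identify $\mathbb F^T$ with $\mathbb R^R$. Define

$$
B(u,v)=R^{-1/2}\sum_{t=1}^Tu_tv_t\in\mathbb F=\mathbb R^r .
$$

For each unit $\omega\in\mathbb R^r$, there is an orthogonal matrix $O_\omega$ with $\langle\omega,B(u,v)\rangle=R^{-1/2}u^\top O_\omega v$. Let $\star$ be the bilinear operation on $R\times R$ matrices determined by

$$
(uu'^\top)\star(vv'^\top)=B(u,v)B(u',v')^\top .
$$

Then $\omega^\top(p\star\tilde p)\omega'=R^{-1}\operatorname{tr}(p^\top O_\omega\tilde p\,O_{\omega'}^\top)$. This formula and von Neumann's trace inequality give

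$$
I\star I=I,\qquad \|p\star\tilde p\|\le\frac1R\sum_is_i(p)s_i(\tilde p).
\tag{5}
$$

Given $\eta\in(0,1)$, choose a centered law $\pi$ on $\mathbb R^R$ with identity covariance, support in a ball of some radius $P$, and density at most $e^\eta$ times the standard Gaussian density. A Gaussian conditioned on a large ball and then rescaled has these properties.

Draw independent masks $\xi^{\mathsf L}_{kn}\sim\mathrm{Ber}(\delta)$ and $\xi^{\mathsf A}_{n\ell}\sim\mathrm{Ber}(\gamma)$, and independent values $u_{kn},v_{n\ell}\sim\pi$. With $m=\gamma\delta N$, set

$$
d_{kn}=\xi^{\mathsf L}_{kn}u_{kn},\qquad
e_{n\ell}=\xi^{\mathsf A}_{n\ell}v_{n\ell},\qquad
S_{k\ell}=m^{-1/2}\sum_nB(d_{kn},e_{n\ell}).
$$

The matrix $S$ lies in the cone of the topology defined by the masks $\xi$.

The *test matrices* of a configuration $(d,e)$ are the scalar matrices with entries

$$
\xi^{\mathsf L}_{kn}-\delta,\quad
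(d_{kn}d_{kn}^\top-\delta I)_{ij},\quad
\xi^{\mathsf A}_{n\ell}-\gamma,\quad
(e_{n\ell}e_{n\ell}^\top-\gamma I)_{ij},
$$

where $i,j\in[R]$ are fixed for each matrix. Given a sequence $\zeta_N\to0$, call the configuration *good* if every test matrix has operator norm at most $\zeta_NN$. Apply the two mask test matrices to all-ones vectors. This shows that, in a good configuration, all but $o(N)$ servers have $(\delta+o(1))K$ users and $(\gamma+o(1))L$ subfunctions.

### C. Weights and moment estimates

Let $g$ be the density of $N(0,\varepsilon I_r)$ relative to $N(0,I_r)$. For $\tau\in[0,1)$, let $W_\tau$ be the density of $N(0,\varepsilon C_{\tau I})$ relative to $N(0,I_{2r})$. Thus $W_0=g\otimes g$. Since $\varepsilon(1+\tau)<1$, the function $W_\tau$ is a constant multiple of a centered Gaussian density. Write $\overline W_\tau(\Sigma)$ for its mean under $N(0,\Sigma)$.

Define

$$
Z=\mathbb E\Big[\mathbf 1_{\rm good}\prod_{k,\ell}g(S_{k\ell})\,\Big|\,\xi\Big],
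\qquad
Z_\tau=\mathbb E\Big[\mathbf 1_{\rm both\ good}\prod_{k,\ell}W_\tau(S_{k\ell},S'_{k\ell})\,\Big|\,\xi\Big].
$$

The primed configuration has the same masks and independent values. Also put

$$
h_-(s)=1-s+\varepsilon(1-\tau)s,\qquad h_+(s)=1+s-\varepsilon(1+\tau)s,
$$

$$
\psi_\tau=-\tfrac12\log(h_-h_+),\qquad
\mathcal I(s)=-\tfrac12\log(1-s^2),\qquad
\kappa(\tau)=\frac\varepsilon2\log_+\frac{\sigma}{1-\tau}.
$$

**Lemma 1.** The function $\psi_\tau$ is nonnegative, increasing, convex and Lipschitz on $[0,1]$. Moreover:

(a) $\overline W_\tau(C_q)\le e^{r\psi_\tau(\|q\|)}$ whenever $\|q\|\le1$.

(b) $\psi_\tau(ab)\le\alpha\mathcal I(a)+\beta\mathcal I(b)+\kappa(\tau)$ for all $a,b\in[0,1)$.

**Lemma 2.** Fix $\pi$. For all sufficiently small $\gamma,\delta$, there is a sequence $\zeta_N\to0$ for which $\mathbb EZ\ge e^{-o(J)}$.

**Lemma 3.** Fix $\tau$, $\eta$ and $\pi$ as above. For all sufficiently small $\gamma,\delta$ and every sequence $\zeta_N\to0$,

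$$
\mathbb EZ_\tau\le\exp\big(rJ(\kappa(\tau)+c_\tau\eta+o(1))\big).
$$

The constant $c_\tau$ depends only on $\tau,\alpha,\beta$.

These lemmas are proved in Appendices C, D and E.

### D. Selecting a topology

Let $t_*=\frac12\log\frac1{1-\sigma}$ and fix $\eta_1\in(0,t_*)$. Consider the finite grid $t_j=t_*e^{-j\eta_1}$, $j\ge0$, ending at its first point below $\eta_1$. Put $\tau_j=e^{-2t_j}$. Choose $\eta$ so that $c_{\tau_j}\eta<\eta_1$ for every $j$. Then choose $\pi$, and then take $\gamma,\delta$ small.

For large $N$, Lemmas 2 and 3 give

$$
\mathbb E\sum_jZ_{\tau_j}e^{-rJ(\kappa(\tau_j)+2\eta_1)}<(\mathbb EZ)^2\le\mathbb EZ^2 .
$$

Fix masks for which the sum is smaller than $Z^2$. In particular, $Z>0$. These masks do not depend on $\mathbf F$.

Let $\mu$ be the law of $S/\sqrt\varepsilon$ under the normalized weight that defines $Z$. It is compactly supported in the cone of these masks. Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^{rJ}$, which is the law of $\sqrt r\,\mathbf F$. For independent $X\sim\mu$ and $G\sim\mathcal N$, let $\mu_t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,G$. Put $H(t)=\mathrm{KL}(\mu_t\|\mathcal N)/(rJ)$.

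Let $M_\tau$ be the Mehler kernel, that is, the density of $N(0,C_{\tau I})$ relative to $N(0,I_{2r})$. Then

$$
W_\tau(y,y')=g(y)g(y')\,M_\tau(y/\sqrt\varepsilon,y'/\sqrt\varepsilon).
$$

The semigroup property of this kernel and Jensen's inequality give

$$
rJH(t)\le\log\int\Big(\frac{d\mu_t}{d\mathcal N}\Big)^2d\mathcal N=\log\frac{Z_{e^{-2t}}}{Z^2}.
$$

The function $H$ is nonincreasing, and $\sigma/(1-e^{-2t})\le t_*/t$ for $t\le t_*$. Hence

$$
H(t)\le\frac\varepsilon2\log\frac{t_*}t+3\eta_1\qquad(\eta_1\le t\le t_*).
\tag{6}
$$

### E. From entropy to distortion

We use two known inequalities. The first is the Otto–Villani speed bound for the Ornstein–Uhlenbeck flow [13], and the second is Talagrand's inequality [14]. For $0<s<t$,

$$
\mathcal W_2(\mu_s,\mu_t)\le\sqrt{rJ}\int_s^t\sqrt{-H'},
\qquad
\mathcal W_2(\mu_t,\mathcal N)^2\le2rJH(t).
$$

By Cauchy–Schwarz, integration by parts and (6),

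$$
\begin{aligned}
\Big(\int_{\eta_1}^{t_*}\sqrt{-H'}\Big)^2
&\le2\sqrt{t_*}\int_{\eta_1}^{t_*}(-H'(t))\sqrt t\,dt\\
&\le2\sqrt{t_*}\int_0^{t_*}\Big(\frac\varepsilon2\log\frac{t_*}t+3\eta_1\Big)\,d\sqrt t
=2(\varepsilon+3\eta_1)t_* .
\end{aligned}
$$

A sample from $\mu_{\eta_1}$ has mean squared distance at most $2\eta_1rJ$ from the cone. The selected masks therefore have distortion at most

$$
\Big(\sqrt{2\eta_1}+\sqrt{2(\varepsilon+3\eta_1)t_*}+\sqrt{6\eta_1}\Big)^2 .
$$

As $\eta_1\to0$, this tends to $2\varepsilon t_*=\varepsilon\log\frac1{1-\sigma}$.

It remains to meet the budgets exactly. Run the argument with $N$, $\gamma$ and $\delta$ each reduced by a factor $1-\eta_2$. Since $Z>0$, all but $o(N)$ servers obey the original budgets. Replace each exceptional server by $\lceil K/\Delta\rceil\lceil L/\Gamma\rceil=O(1)$ admissible servers whose rectangles partition $[K]\times[L]$. Together they can reproduce any matrix of rank at most $T$, so the cone only grows. For large $N$, at most $N$ servers are used. Continuity of the bound in $(\alpha,\beta)$ lets us choose $\eta_2$, and then $\eta_1$, so that the total loss is below $\eta_0$. $\blacksquare$

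## Appendix C. Proof of Lemma 1

**(a)** Put $G=I-\varepsilon C_{\tau I}$ and $Q=C_q-I$. A Gaussian integral gives $\overline W_\tau(C_q)=\det(I+GQ)^{-1/2}$. Since $\|G\|<1$ and $\|Q\|\le1$, we may expand the logarithm. After conjugation by $\operatorname{diag}(I,-I)$,

$$
2\log\overline W_\tau(C_q)=\sum_{j\ge1}\frac1j\operatorname{tr}\big[(G_+Q)^j\big],
\qquad
G_+=\begin{pmatrix}\rho I&\varepsilon\tau I\\ \varepsilon\tau I&\rho I\end{pmatrix}.
$$

The $j$th trace is a nonnegative combination of traces of words of length $j$ in $q$ and $q^\top$. Each of these is at most $r\|q\|^j$, its value at the matrix $\|q\|I$. At $q=sI$, the determinant equals $(h_-h_+)^r$. This proves (a). It also shows that $\psi_\tau$ has nonnegative Taylor coefficients and radius of convergence above $1$, which gives its stated properties.

**(b)** We may assume $s=ab>0$. With $z=\frac{a(1-b^2)}{b(1-a^2)}$,

$$
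\frac{1-s^2}{1-a^2}=1+sz,\qquad \frac{1-s^2}{1-b^2}=1+\frac sz .
$$

By concavity in $s$, followed by minimization over $z$,

$$
\alpha\log(1+sz)+\beta\log(1+s/z)\ge s\big[\alpha\log(1+z)+\beta\log(1+1/z)\big]\ge\varepsilon\Lambda s .
$$

It therefore suffices to prove

$$
\phi(s):=\frac1\varepsilon\log\frac{(1-s^2)^\rho}{h_-(s)h_+(s)}-\Lambda s\le\log_+\frac\sigma{1-\tau}.
$$

Weighted AM–GM gives

$$
h_-=\rho(1-s)+\varepsilon(1-\tau s)\ge(1-s)^\rho(1-\tau s)^\varepsilon,
\qquad
h_+\ge1+(1-2\varepsilon)s\ge(1+s)^{1-2\varepsilon}.
$$

Hence

$$
\phi(s)\le-\log(1-\tau s)-(\Lambda-1)s.
\tag{7}
$$

The right side is convex, so it is at most the larger of its values at $0$ and $1$. This proves the claim with $e^{1-\Lambda}$ in place of $\sigma$.

Now let $\Lambda>2$. The convex function $-\log(1-s)-(\Lambda-1)s$ vanishes at $0$ and equals $(\Lambda-1)e^{2-\Lambda}-1\le0$ at $s_0$. By (7), $\phi\le0$ on $[0,s_0]$.

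For $s\ge s_0$, use $h_-\ge((1-s)/\rho)^\rho((1-\tau)s)^\varepsilon$ and $h_+\ge\rho(1+s)$. They give

$$
\phi(s)\le\log\frac{e^{-\Lambda s}}{\rho(1-\tau)s(1+s)}.
$$

This bound is largest at $s_0$, which yields the second term of (2). $\blacksquare$

## Appendix D. Proof of Lemma 2

It suffices to prove the bound for each fixed goodness tolerance $\zeta>0$. A diagonal argument then supplies $\zeta_N\to0$.

In this proof, $d$ and $d'$ denote two independent *rows*, with independent masks. Let $\mathcal R$ be the set of rows with $\|(\delta N)^{-1}\sum_nd_nd_n^\top-I\|\le N^{-1/4}$. Its probability tends to one. Write $S(d,e_\ell)$ for the entry formed from $d$ and column $\ell$ of $e$, and put

$$
z(e)=\mathbb E_d\Big[\mathbf 1_{\mathcal R}(d)\prod_\ell g(S(d,e_\ell))\Big].
$$

Let $\nu_e$ be the law on rows obtained by normalizing this weight.

Fix $d,d'\in\mathcal R$ and put $p=(\delta N)^{-1}\sum_nd_nd_n'^\top$, so that $\|p\|\le1+o(1)$. Over a random column, $(S(d,e_\ell),S(d',e_\ell))$ is a sum of independent centered terms of size $O(N^{-1/2})$. Its covariance is $C_{p\star I}+o(1)$.

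Apply Lindeberg replacement, Lemma 1(a) and (5), and note that $\psi_0(s)=-\frac12\log(1-\rho^2s^2)$. Uniformly in $d,d'$, we get

$$
\mathbb E\,g(S(d,e_\ell))=1+o(1),\qquad
\mathbb E\big[g(S(d,e_\ell))\,g(S(d',e_\ell))\big]\le e^{C\|p\|^2+o(1)},
\tag{8}
$$

where $C$ depends only on $\rho$.

Each entry of $\delta Np$ is a sum of $N$ independent centered variables, bounded by $P^2$ and of variance $\delta^2$. For $0\le s\le2$, Bennett's inequality gives

$$
\mathbb P(|p_{ij}|\ge s)
\le2\exp\Big(-\frac{s\delta N}{2P^2}\log\Big(1+\frac{P^2s}\delta\Big)\Big)
\le2\exp\Big(-\frac{s^2\delta N\log(1/\delta)}{4P^2}\Big).
$$

By (4), for sufficiently small $\delta$,

$$
\mathbb E\big[\mathbf 1_{\mathcal R\times\mathcal R}\,e^{2CL\|p\|^2}\big]=O(1).
\tag{9}
$$

The columns of $e$ are independent. So (8) and (9) give $\mathbb Ez=e^{o(N)}$ and $\mathbb Ez^2\le e^{o(N)}$. By the Paley–Zygmund inequality, $z\ge\frac12\mathbb Ez$ with probability $e^{-o(N)}$.

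Fix $\zeta'>0$. Call two rows a *bad pair* if the corresponding rows of some test matrix have an inner product of absolute value above $\zeta'N$. Define bad pairs of columns of $e$ in the same way. The test entries are centered and bounded. By Hoeffding's inequality, an independent pair is bad with probability at most $e^{-cN}$, for some $c>0$ and all large $N$. By (8), (9) and Cauchy–Schwarz,

$$
\mathbb E\big[z^2\,\nu_e^{\otimes2}(\text{bad pair})\big]\le e^{-cN/2+o(N)}.
$$

Consequently, with probability $e^{-o(N)}$, the array $e$ has all three of the following properties:

- $z(e)\ge\frac12\mathbb Ez$;
- $\nu_e^{\otimes2}(\text{bad pair})\le e^{-cN/5}$;
- no two of its columns form a bad pair.

For such $e$, a sample of $K$ independent rows from $\nu_e$ contains no bad pair with probability $1-o(1)$. By Gershgorin's theorem, every test matrix then has squared operator norm at most $O(N)+\max\{K,L\}\zeta'N$. The configuration is therefore good if $\zeta'$ is small enough. Hence

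$$
\mathbb EZ\ge e^{-o(N)}\big(\tfrac12\mathbb Ez\big)^K\ge e^{-o(J)}. \qquad\blacksquare
$$

## Appendix E. Proof of Lemma 3

Here primes again denote a second configuration with the same masks. Write $\mathbf d=(d,d')$, $\mathbf e=(e,e')$ and $\mathbf B(\mathbf d,\mathbf e)=(B(d,e),B(d',e'))\in\mathbb R^{2r}$. Put

$$
\mathbf S_{k\ell}=\frac1{\sqrt m}\sum_n\mathbf B(\mathbf d_{kn},\mathbf e_{n\ell}),\qquad
\Sigma_{k\ell}=\frac1m\sum_n\mathbf B(\mathbf d_{kn},\mathbf e_{n\ell})\mathbf B(\mathbf d_{kn},\mathbf e_{n\ell})^\top .
\tag{10}
$$

Fix a compactly supported Lipschitz function $\chi$ on positive semidefinite matrices with $0\le\chi\le1/\overline W_\tau$, and with $\chi=1/\overline W_\tau$ when $\|\Sigma\|\le3$. Set

$$
f_{k\ell}=\eta+\chi(\Sigma_{k\ell})W_\tau(\mathbf S_{k\ell}).
$$

Let $\mathcal L$ be the event that at most $(\gamma\delta)^2N$ servers have more than $2\delta K$ users, and at most $(\gamma\delta)^2N$ servers have more than $2\gamma L$ subfunctions. Good configurations satisfy $\mathcal L$ for large $N$. The following lemma is proved in Appendix F.

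**Lemma 4.** Fix $\tau$, $\eta$ and $P$. The following holds for all sufficiently small $\gamma,\delta$ and all large $N$. Suppose the value pairs $(u_{kn},u'_{kn})$ and $(v_{n\ell},v'_{n\ell})$ are nonzero, have norm at most $2P$, and are independent of each other and of the masks. Their laws may otherwise be arbitrary. Then

$$
\mathbb E\Big[\mathbf 1_{\mathcal L}\prod_{k,\ell}f_{k\ell}\Big]\le e^{3\eta J}.
$$

**Step 1: Profiles.** We use the weak regularity lemma [11] in its operator-norm form. For bounded matrices, this is equivalent to the cut-norm form; see [16, Chs. 8–9]. Consider a fixed number of uniformly bounded matrices, indexed by $[K]\times[N]$ or $[N]\times[L]$, with $K,L\asymp N$. For each $\zeta>0$, there are equipartitions of the three index sets into $O_\zeta(1)$ parts such that each matrix is within $\zeta N$ of its block averages in operator norm.

For a pair of good configurations, apply this to the components of $d_{kn}d_{kn}'^\top/\delta$ and $e_{n\ell}e_{n\ell}'^\top/\gamma$. Let $\zeta\to0$ so slowly that the number of parts is at most $\min\{\log N,\zeta_N^{-1/2}\}$.

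By goodness, every block average of every test matrix is $o(1)$. By Cauchy–Schwarz, the block averages of the two cross-product arrays then have norm at most $1+o(1)$. Round them, with error $o(1)$, to matrices $p_{kn}$ and $\tilde p_{n\ell}$ in a fixed $1/N$-net of the operator-norm unit ball, of size $N^{O(1)}$.

Call the partitions and the rounded matrices the *profile* of the pair. There are $e^{o(J)}$ profiles. It suffices to bound the contribution of one profile, with uniform error terms.

**Step 2: The Gaussian factor.** Put $q_{k\ell}=N^{-1}\sum_np_{kn}\star\tilde p_{n\ell}$. Apply $\|XY\|_F\le\|X\|\|Y\|_F$ to the components of (10). This shows that $\Sigma_{k\ell}=C_{q_{k\ell}}+o(1)$ for all but $o(J)$ pairs $(k,\ell)$.

For those pairs, $W_\tau(\mathbf S_{k\ell})\le\overline W_\tau(\Sigma_{k\ell})f_{k\ell}$. For the remaining pairs, $W_\tau(\mathbf S_{k\ell})\le(\sup W_\tau/\eta)f_{k\ell}$. Lemma 1(a) now gives

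$$
\prod_{k,\ell}W_\tau(\mathbf S_{k\ell})\le\exp\Big(r\sum_{k,\ell}\psi_\tau(\|q_{k\ell}\|)+o(J)\Big)\prod_{k,\ell}f_{k\ell}.
\tag{11}
$$

By (5) and convexity,

$$
\psi_\tau(\|q_{k\ell}\|)\le\frac1{NR}\sum_{n,i}\psi_\tau\big(s_i(p_{kn})\,s_i(\tilde p_{n\ell})\big).
$$

Multiplying every singular value by $1-\eta$ changes each term by at most $2\eta\operatorname{Lip}(\psi_\tau)$. Write $\mathcal I_\eta(p)=\sum_i\mathcal I((1-\eta)s_i(p))$. Then Lemma 1(b) and (4) give

$$
r\sum_{k,\ell}\psi_\tau(\|q_{k\ell}\|)
\le\delta\sum_{k,n}\mathcal I_\eta(p_{kn})+\gamma\sum_{n,\ell}\mathcal I_\eta(\tilde p_{n\ell})
+rJ\big(\kappa(\tau)+2\eta\operatorname{Lip}(\psi_\tau)+o(1)\big).
\tag{12}
$$

**Step 3: Change of measure.** The log-density of $N(0,C_{(1-\eta)p})$ relative to $N(0,I_{2R})$ is

$$
l_p(y)=\mathcal I_\eta(p)+\tfrac12y^\top\big(I-C_{(1-\eta)p}^{-1}\big)y .
$$

In a block with rounded matrix $p$, a fraction $\delta+o(1)$ of the link masks equal one. The corresponding value pairs have empirical second moment $C_p+o(1)$. With $s_i=s_i(p)$ and $\hat s_i=(1-\eta)s_i$,

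$$
\tfrac12\operatorname{tr}\big[(I-C_{(1-\eta)p}^{-1})C_p\big]=\sum_i\frac{\hat s_i(s_i-\hat s_i)}{1-\hat s_i^2}\ge0 .
$$

Therefore

$$
\delta\sum_{k,n}\mathcal I_\eta(p_{kn})\le\sum_{k,n}\xi^{\mathsf L}_{kn}\,l_{p_{kn}}(u_{kn},u'_{kn})+o(J).
\tag{13}
$$

The analogous bound holds for the assignment entries.

By the choice of $\pi$, we have $\int e^{l_p}\,d\pi^{\otimes2}\le e^{2\eta}$. For large $N$, a good configuration has at most $J$ masks equal to one. So, up to a factor $e^{2\eta J+o(J)}$, the exponential of the two sums on the right of (12) is bounded by a probability density. This density tilts each unmasked value pair by its normalized factor $e^{l_p}$.

The tilted law leaves the distribution of the masks unchanged and satisfies the assumptions of Lemma 4. By (11)–(13) and that lemma, the profile contributes at most

$$
\exp\big(rJ(\kappa(\tau)+2\eta\operatorname{Lip}(\psi_\tau))+5\eta J+o(J)\big)
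$$

to $\mathbb EZ_\tau$. Summing over profiles proves the lemma. $\blacksquare$

## Appendix F. Proof of Lemma 4

In this appendix and the next, we drop the boldface of (10). The constants $C$ may depend on $\alpha,\beta,T,\tau,\eta,P$. They do not depend on $\gamma,\delta,N$ or on the laws of the values.

We first state an estimate for one entry. Let $d=(d_n)$ and $e=(e_n)$ be independent random sequences with $|d_n|,|e_n|\le2P$. The dependence within each sequence is arbitrary. Define $S$ and $\Sigma$ from them as in (10).

Let $\mathcal P\subseteq[N]$ contain each index independently with probability $\vartheta$, independently of $(d,e)$. Put

$$
\hat d_n=\mathbb E[d_n\mid\mathcal P,d_{\mathcal P},d_{<n}],\qquad
\hat e_n=\mathbb E[e_n\mid e_{<n}],
$$

$$
\mathcal K=\frac1m\sum_n\Big(|d_n|^2|e_n|^2+\vartheta^{-1}|\hat d_n|^2|e_n|^2+\vartheta^{-2}|d_n|^2|\hat e_n|^2\Big).
$$

**Lemma 5.** For every $C_1$, there are $\vartheta_0,m_0>0$, independent of $N$ and of the laws of $d$ and $e$, with the following property. If $\vartheta\le\vartheta_0$, $\vartheta m\ge m_0$ and $\mathbb E\mathcal K\le C_1$, then

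$$
\mathbb E[\chi(\Sigma)W_\tau(S)]\le1+\eta/2 .
$$

The proof is in Appendix G. We use the lemma to insert the factors $f_{k\ell}$ one at a time.

Choose $C_0\ge3$ with $\eta\le f_{k\ell}\le C_0$, and set $\vartheta=(\log(1/\max\{\gamma,\delta\}))^{-1/2}$. For $\Omega\subseteq[K]\times[L]$, let $Q_\Omega$ be the law with density proportional to $\mathbf 1_{\mathcal L}\prod_{(k,\ell)\in\Omega}f_{k\ell}$. Until the last paragraph, expectations are taken under $Q_\Omega$ and an independent $\mathcal P$.

**Step 1: Entries are hard to predict.** Condition on everything except row $k$ of $d$. Emptying this row preserves $\mathcal L$, and the empty row has original probability $(1-\delta)^N$. By (4), the conditional density of the row relative to its original law is therefore at most

$$
(C_0/\eta)^L(1-\delta)^{-N}\le e^{C\delta N}.
$$

Define $\hat d_{kn}$ as above, using this conditional law. Let $a_{kn}$ be the conditional probability that $d_{kn}\ne0$, given the same information. Then $|\hat d_{kn}|\le2Pa_{kn}$.

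Reveal the coordinates in $\mathcal P$ first and the others in increasing order. The chain rule and data processing give

$$
\mathbb E\sum_{n\notin\mathcal P}\mathrm{kl}(a_{kn}\|\delta)\le C\delta N .
$$

For $\delta<1/2$ and $a\ge\delta$, Hoeffding [15, Theorem 1] proved the first of the inequalities

$$
\mathrm{kl}(a\|\delta)\ge\frac{\log((1-\delta)/\delta)}{1-2\delta}(a-\delta)^2\ge(a-\delta)^2\log(1/\delta).
$$

Since $\delta\le\vartheta^2$, it follows that $\mathbb E\sum_{n\notin\mathcal P}|\hat d_{kn}|^2\le C\vartheta^2\delta N$. For $n\in\mathcal P$, we have $\hat d_{kn}=d_{kn}$.

Define $\hat e_{n\ell}$ in the same way for columns, without $\mathcal P$. Using $\mathcal L$ for the first bound, we obtain

$$
\sum_{k,n}\mathbb E|d_{kn}|^2\le C\delta KN,\qquad
\sum_{k,n}\mathbb E|\hat d_{kn}|^2\le C\vartheta\delta KN,\qquad
\sum_{n,\ell}\mathbb E|\hat e_{n\ell}|^2\le C\vartheta^2\gamma LN.
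\tag{14}
$$

**Step 2: Averaging over entries.** On $\mathcal L$, every array with $0\le c_{kn}\le4P^2$ satisfies

$$
\sum_{k,n,\ell}c_{kn}|e_{n\ell}|^2\le C\gamma L\sum_{k,n}c_{kn}+C(\gamma\delta)^2NJ .
$$

The symmetric inequality holds with rows and columns exchanged. Let $\mathcal K_{k\ell}$ be the quantity $\mathcal K$ formed from row $k$ and column $\ell$. Since $m=\gamma\delta N$ and $\gamma\delta\le\vartheta^2$, (14) gives

$$
\sum_{k,\ell}\mathbb E\mathcal K_{k\ell}\le CJ.
\tag{15}
$$

**Step 3: Inserting a factor.** Put $\eta'=\eta/\log C_0$. If at least $\eta'J$ pairs lie outside $\Omega$, then by (15) one of them has $\mathbb E\mathcal K_{k\ell}\le C/\eta'$.

Condition on all rows other than $k$ and all columns other than $\ell$. The factor $f_{k\ell}$ is absent, and $\mathcal L$ constrains the two masks separately. Hence row $k$ and column $\ell$ are conditionally independent, with exactly the laws used in Step 1.

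Choose $C_1=2C_0C/(\eta\eta')$. By Markov's inequality, the conditional mean of $\mathcal K_{k\ell}$ exceeds $C_1$ with probability at most $\eta/(2C_0)$. For small $\gamma,\delta$ and large $N$, Lemma 5 applies otherwise. Thus $\mathbb Ef_{k\ell}\le1+2\eta$.

Adding this pair to $\Omega$ multiplies the normalizing constant of $Q_\Omega$ by at most $1+2\eta$. Start from $\Omega=\emptyset$ and repeat until fewer than $\eta'J$ pairs remain. Bound each remaining factor by $C_0$. The expectation in Lemma 4 is then at most $(1+2\eta)^JC_0^{\eta'J}\le e^{3\eta J}$. $\blacksquare$

## Appendix G. Proof of Lemma 5

It suffices to show that $\limsup\mathbb E[\chi(\Sigma)W_\tau(S)]\le1$ along any sequence of instances with $\mathbb E\mathcal K\le C_1$, $\vartheta\to0$ and $\vartheta m\to\infty$. In this appendix, $o(1)$ refers to such a sequence.

Put $\tilde d_n=d_n-\hat d_n$ and $\tilde e_n=e_n-\hat e_n$. Let $\mathcal G$ be the $\sigma$-field generated by $(\mathcal P,d_{\mathcal P},e)$. By bilinearity,

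$$
S=\sum_nX_n+\frac1{\sqrt m}\sum_nB(\hat d_n,\tilde e_n)+\frac1{\sqrt m}\sum_nB(d_n,\hat e_n),
\qquad X_n=\frac{B(\tilde d_n,\tilde e_n)}{\sqrt m}.
$$

Given $(d,\mathcal P)$, the second sum consists of martingale differences. Its second moment is therefore $O(\vartheta\,\mathbb E\mathcal K)=o(1)$.

Approximate the third sum and $\Sigma$ by the $\mathcal G$-measurable sampling estimates

$$
Y=\frac1{\vartheta\sqrt m}\sum_{n\in\mathcal P}B(d_n,\hat e_n),\qquad
\hat\Sigma=\frac1{\vartheta m}\sum_{n\in\mathcal P}B(d_n,e_n)B(d_n,e_n)^\top .
$$

Given $(d,e)$, both estimates are unbiased sums of independent terms. Their mean squared errors are $O(\vartheta\,\mathbb E\mathcal K)$ and $O(\mathbb E\mathcal K/(\vartheta m))$, respectively.

We also have $\sum_n\mathbb E|X_n-m^{-1/2}B(d_n,e_n)|^2=O(\vartheta)$ and $\mathbb E\operatorname{tr}\Sigma=O(1)$. Together with Cauchy–Schwarz, these estimates give, in probability,

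$$
S-Y-\sum_nX_n\to0,\qquad \Sigma-\hat\Sigma\to0,\qquad \sum_nX_nX_n^\top-\hat\Sigma\to0.
\tag{16}
$$

The $X_n$ are martingale differences for the filtration generated by $\mathcal G$ and $d_{\le n}$, and $|X_n|=O(m^{-1/2})$. Fix $\omega\in\mathbb R^{2r}$, and put $x_n=\langle\omega,X_n\rangle$ and $v=\omega^\top\hat\Sigma\omega$. Following [10], let $\Pi$ be the product of the factors $1+ix_n$, stopped once the running sum of the $x_n^2$ exceeds $v+1$.

Then $\mathbb E[\Pi\mid\mathcal G]=1$. On the event $\chi(\hat\Sigma)>0$, both $v$ and $|\Pi|$ are bounded by constants. The expansion $1+ix=\exp(ix+x^2/2+O(|x|^3))$ and (16) show that, on this event, $e^{i\sum_nx_n}-e^{-v/2}\Pi\to0$ in probability. Hence

$$
\mathbb E\big[\chi(\Sigma)e^{i\langle\omega,S\rangle}\big]
=\mathbb E\big[\chi(\hat\Sigma)\,e^{i\langle\omega,Y\rangle}\,e^{-\omega^\top\hat\Sigma\omega/2}\big]+o(1).
$$

The function $W_\tau$ is the Fourier transform of a finite positive measure. Take absolute values, integrate against that measure, and apply dominated convergence. We obtain

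$$
\mathbb E[\chi(\Sigma)W_\tau(S)]\le\mathbb E\big[\chi(\hat\Sigma)\,\overline W_\tau(\hat\Sigma)\big]+o(1)\le1+o(1). \qquad\blacksquare
$$
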